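# Average Gradient Outer Product provably certifies multi-index structure on the hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on the Boolean hypercube, a multi-index target $f(x)=h(Ux)$ with an incoherent central subspace has a nearly low-rank Average Gradient Outer Product (AGOP). We ask the converse question: if the AGOP is observed to be nearly low rank, must the function be nearly multi-index? We prove that it must. Every function $f:\{-1,1\}^d\to\mathbb R$ can be predicted from the top $r$ eigendirections of its AGOP with mean squared error at most **four times the sum of the discarded eigenvalues**. The constant is independent of $d$, of $r$, of the degree of $f$, and of the coherence of the eigenspace. It cannot be replaced by the Gaussian value one. The bound is a limiting case of a Brascamp–Lieb inequality for random signs observed through an arbitrary linear Gaussian channel, which also produces a smooth link function. As a consequence, the spectrum of the empirical AGOP of kernel ridge regression (KRR) certifies a dimension reduction of what KRR has learned, with no structural assumption on the target. The proof embeds a single random sign into an infinite-dimensional Hilbert space on which differentiation has positive curvature.

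## 1 Introduction

A common way to extract features from a predictor $f$ is to diagonalize its Average Gradient Outer Product

$$M(f):=\mathbb E\big[\nabla f(x)\nabla f(x)^\top\big]$$

and keep the leading eigenvectors. Zhu, Davis, Drusvyatskiy and Fazel [1] recently justified this procedure for KRR with uniform data on $\{-1,1\}^d$. They assume that the target is a multi-index polynomial $h(Ux)$. Under coherence and nondegeneracy conditions, they deduce that the empirical AGOP is close to a matrix of rank $r$ whose range is $\mathrm{row}(U)$.

A user of the method reasons in the opposite direction. She does not know whether a multi-index model holds. She sees a few large eigenvalues, and concludes that the other directions can be thrown away. This leads to our question.

> *On the hypercube, does a nearly low-rank AGOP force the function to depend essentially on a few linear forms?*

For Gaussian data the answer is classical: apply the Poincaré inequality on each fiber $\{x:Ux=z\}$ and average [4, 5]. On the hypercube, the fiberwise inequality is false. If $\ker U$ is spanned by the all-ones vector $\mathbf 1$, then one fiber is $\{\mathbf 1,-\mathbf 1\}$. The majority function separates these two points, and its gradient vanishes at both.

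There is also a difficulty of formulation. A generic linear form is injective on the hypercube, so every function is a single-index function with a sufficiently wild link. A useful answer must therefore control the regularity of the link.

**The discarded eigenvalues are a certificate.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M(f)$, and let the rows of $U$ be its top $r$ eigenvectors. We show that for every resolution $\sigma>0$ there is a smooth $h:\mathbb R^r\to\mathbb R$ with

$$\mathbb E\big(f(x)-h(Ux)\big)^2+\sigma^2\,\mathbb E\|\nabla h(Ux)\|_2^2\;\le\;4\sum_{j>r}\lambda_j+\sigma^2\operatorname{tr}M(f).\tag{1}$$

This holds for every $f$, $d$ and $r$, with no remainder term.

**Contributions.** First, we prove a Brascamp–Lieb inequality on the hypercube (Theorem 1) and deduce (1). Second, we show that the Gaussian constant is not valid on the hypercube (Proposition 3). Third, we transfer the certificate to the empirical AGOP of KRR (Corollary 5), and obtain a guarantee for its leading eigenspace when the multi-index model is misspecified (Corollary 6).

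### 1.1 Notation

Throughout, $x$ is uniform on $\mathbb H^d:=\{-1,1\}^d$, and $\|\cdot\|_{L_2}$ refers to this measure. We identify $f:\mathbb H^d\to\mathbb R$ with its multilinear extension $\sum_{S\subseteq[d]}c_Sx^S$. Thus $\partial_if$ is half the difference between the values of $f$ at $x_i=1$ and at $x_i=-1$. The parts of the expansion with $|S|\le p$ and $|S|>p$ are $f_{\le p}$ and $f_{>p}$. Parseval's identity gives

$$\operatorname{tr}M(f_{\le p})\le p\,\|f\|_{L_2}^2.\tag{2}$$

A matrix $U\in\mathbb R^{r\times d}$ always has orthonormal rows. We write $P_U^\perp:=I_d-U^\top U$, and $\mu(U):=\frac dr\max_i\|U_{:,i}\|_2^2$ for its coherence. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $O_{d,\mathbb P}$ and $o_{d,\mathbb P}$ denote orders in probability as $d\to\infty$, and $\mathrm{He}_j$ is the $j$th probabilists' Hermite polynomial.

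## 2 Related work

**AGOP and kernel methods.** The AGOP drives the metric update of Recursive Feature Machines (RFM) [3]. For KRR on the hypercube, its diagonal was analyzed in [2] and its leading eigenspace in [1], building on the polynomial approximation of kernel matrices [16, 17]. The closest result to ours is the population comparison in [1], which passes from multi-index structure to a nearly low-rank AGOP. We prove the reverse implication, and need neither bounded degree nor incoherence.

**Active subspaces.** Bounding the error of a ridge approximation by discarded eigenvalues is the basis of the active subspace method [4]. For standard Gaussian inputs, the constant is one; this is the subspace Poincaré inequality of Zahm, Constantine, Prieur and Marzouk [5]. Such bounds extend to uniformly log-concave inputs. For other product measures, Teixeira Parente, Wallin and Wohlmuth [6] show that the fiberwise Poincaré constants can be unbounded, already for two exponential variables. These arguments all use conditional densities on the fibers. We know of no earlier bound for discrete inputs and general subspaces.

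**Analysis of Boolean functions.** For coordinate subspaces, the subspace Poincaré inequality on $\mathbb H^d$ is the usual Poincaré inequality, and Friedgut's theorem [9] gives a stronger conclusion for Boolean functions. For the direction $\mathbf 1$, it follows from the spectral gap of the Bernoulli–Laplace model [8]. The invariance principle [10] compares signs with Gaussians, but it requires small influences and incurs a degree-dependent additive error. Eldan [11] derives structure from a different hypothesis, namely small Gaussian width of the set of gradients. De, Mossel and Neeman [12] test for dependence on few linear forms in Gaussian space.

**The $L_2$ method.** The duality argument in Appendix A is Hörmander's [13], in the form commonly used to prove the Brascamp–Lieb inequality [7, 14]. The underlying commutator computation is also familiar from the theory of commuting hyponormal operators [15]. The new ingredient is Lemma 7, which makes this method available for a measure supported on two points.

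## 3 Main Results

We first state the population inequality, and then apply it to the matrix computed from data.

### 3.1 A Brascamp–Lieb inequality on the hypercube

We enforce regularity of the link by adding noise to the features. For $A\in\mathbb R^{m\times d}$ and an independent $Z\sim\mathcal N(0,I_m)$, define

$$\mathrm{err}(f,A):=\Big(\mathbb E\big(f(x)-\mathbb E[f(x)\mid Ax+Z]\big)^2\Big)^{1/2}.$$

As a function of $f$, this is a seminorm bounded by $\|f\|_{L_2}$. The following theorem is our main result. Its proof occupies Appendices A and B.

**Theorem 1 (Brascamp–Lieb inequality for signs).** *For all $d,m\ge1$, all $A\in\mathbb R^{m\times d}$ and all $f:\mathbb H^d\to\mathbb R$,*

$$\mathrm{err}(f,A)^2\;\le\;\operatorname{tr}\Big[\big(\tfrac14I_d+A^\top A\big)^{-1}M(f)\Big].\tag{3}$$

If $x$ were distributed as $\mathcal N(0,4I_d)$, its posterior covariance would be $(\frac14I_d+A^\top A)^{-1}$, and (3) would follow from [7]. For signs, the posterior is an Ising model with interaction matrix $-A^\top A$, and we place no restriction on the size of $A$.

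Taking $A=U/\sigma$ answers the question of the introduction. The details are in Appendix C.

**Corollary 2 (Low-rank AGOP implies multi-index structure).** *For every $f$, every $U\in\mathbb R^{r\times d}$ and every $\sigma>0$, there is a smooth $h:\mathbb R^r\to\mathbb R$ such that*

$$\|f-h(U\cdot)\|_{L_2}^2+\sigma^2\,\mathbb E\|\nabla h(Ux)\|_2^2\;\le\;\mathrm{err}(f,U/\sigma)^2\;\le\;4\operatorname{tr}\big(P_U^\perp M(f)\big)+\sigma^2\operatorname{tr}M(f).$$

*If $|f|\le1$, then $|h|\le1$ and $h$ is $\sigma^{-1}$-Lipschitz. Moreover,*

$$\mathbb E\operatorname{Var}\big(f(x)\mid Ux\big)\le4\operatorname{tr}\big(P_U^\perp M(f)\big).\tag{4}$$

The matrix $M(f)$ of a multilinear polynomial is the same under the uniform and standard Gaussian measures. One might therefore expect the Gaussian constant in (4). The next proposition, also proved in Appendix C, rules this out.

**Proposition 3 (The Gaussian constant fails).** *Inequality (4) is false with $1$ in place of $4$, already for $d=22$ and $r=1$.*

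The best constant in (4) therefore lies in $(1,4]$.

### 3.2 The empirical AGOP as a certificate

**Learning setup.** We use the estimator of [1], but allow an arbitrary target. Fix an integer $p\ge1$ and $\delta\in(0,1)$, and let $n=d^{p+\delta}$. We observe independent uniform points $x^{(i)}\in\mathbb H^d$ and labels $y_i=f^*(x^{(i)})+\varepsilon_i$, with independent $\mathcal N(0,\sigma_\varepsilon^2)$ noise. The only condition on the target is the normalization $\|f^*\|_{L_2}^2+\sigma_\varepsilon^2\le1$.

Given the kernel $K(x,x')=g(\langle x,x'\rangle/d)$ and a fixed ridge parameter $\lambda\ge0$, set

$$\hat f(x):=K(x,X)\big(K(X,X)+\lambda I_n\big)^{-1}y,\qquad\widehat M:=\frac1n\sum_{i=1}^n\nabla\hat f(x^{(i)})\nabla\hat f(x^{(i)})^\top.$$

Here $X$ is the design matrix. As in [1], $\nabla\hat f$ is the Euclidean gradient of the kernel expression, rather than of its multilinear extension. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\widehat M$, and let the rows of $\widehat U_r$ be its top $r$ eigenvectors.

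**Assumption 1 (Kernel).** The profile $g(t)=\sum_kg_kt^k$ has nonnegative coefficients and radius of convergence greater than one. The numbers $g_0,\dots,g_p$ and $\lambda+\sum_{k>p}g_k$ are positive.

The certificate sums up to $d$ eigenvalues, so an operator-norm approximation of $\widehat M$ does not suffice. We use the following estimate, proved in Appendix D.

**Theorem 4 (Nuclear-norm approximation).** *Under Assumption 1, $\|\widehat M-M(f^*_{\le p})\|_*=o_{d,\mathbb P}(1)$.*

When $A$ depends on the training data, the expectation defining $\mathrm{err}(f,A)$ is over a fresh pair $(x,Z)$. The next corollary is proved in Appendix E.

**Corollary 5 (Model-free certificate).** *Under Assumption 1, uniformly over all matrices $A$ with $d$ columns,*

$$\mathrm{err}(f^*_{\le p},A)^2\le\operatorname{tr}\Big[\big(\tfrac14I_d+A^\top A\big)^{-1}\widehat M\Big]+o_{d,\mathbb P}(1).\tag{5}$$

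*Moreover, uniformly over $r\le d$ and $\sigma>0$,*

$$\mathrm{err}(f^*,\widehat U_r/\sigma)\le\|f^*_{>p}\|_{L_2}+2\Big(\sum_{j>r}\hat\lambda_j\Big)^{1/2}+\sigma\sqrt p+o_{d,\mathbb P}(1).\tag{6}$$

By uniformity, $r$ may be chosen after looking at the spectrum, and may grow with $d$. The term $\|f^*_{>p}\|_{L_2}$ accounts for the part of the target that, by Theorem 4, contributes nothing to $\widehat M$ at this precision.

## 4 Implications for feature learning

**The RFM features retain what KRR has learned.** Up to normalization, one RFM step replaces $x$ by $(\widehat M+\eta I_d)^{1/2}x$, where $\eta\ge0$ is a safeguard. Apply (5) with $A=(\widehat M+\eta I_d)^{1/2}/\sigma$. Even after adding noise of variance $\sigma^2$ to each new feature, $f^*_{\le p}$ can be predicted with mean squared error at most

$$\sum_{j=1}^d\frac{\hat\lambda_j}{\frac14+(\hat\lambda_j+\eta)/\sigma^2}+o_{d,\mathbb P}(1)\;\le\;\sum_{j=1}^d\min\{4\hat\lambda_j,\sigma^2\}+o_{d,\mathbb P}(1).$$

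No eigengap is needed, and the bound remains valid at $\eta=0$.

**Misspecified multi-index models.** The two-stage method suggested in [1] projects the data onto the leading eigenspace and then fits a link. The next result compares this eigenspace with every smooth multi-index approximation of the target. Its proof is in Appendix E.

**Corollary 6 (Comparison with any multi-index model).** *Suppose Assumption 1 holds. The following estimate is uniform over $\sigma>0$, integers $r\ge1$ and $0\le s\le d-r$, matrices $U\in\mathbb R^{r\times d}$, and functions $h\in C^2(\mathbb R^r)$ with $L:=\sup_z\|\nabla^2h(z)\|_{\rm op}<\infty$:*

$$\mathrm{err}(f^*,\widehat U_{r+s}/\sigma)\le\|f^*_{>p}\|_{L_2}+2\sqrt p\,\|f^*-h(U\cdot)\|_{L_2}+Lr\min\Big\{2\sqrt{\tfrac{\mu(U)}d},\,\tfrac1{\sqrt s}\Big\}+\sigma\sqrt p+o_{d,\mathbb P}(1).$$

For an incoherent competitor one may take $s=0$. For a coherent one, extra eigenvectors replace the coherence assumption, and their number does not depend on $d$. In both cases, Corollary 2 converts the left side into the error of a smooth link, which is Lipschitz when the target is bounded.

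## 5 Conclusion

On the hypercube, a nearly low-rank AGOP is sufficient evidence of multi-index structure. The discarded eigenvalues bound the loss from dimension reduction up to a factor of four, for every function and every rank. For KRR, the bound can be evaluated on the empirical AGOP. We have not determined the optimal constant in $(1,4]$, and we do not know whether an analogous inequality holds for strongly biased bits.

# Appendix

## A Proof of Theorem 1

**Proof outline.** For a density $e^{-W}$ on the line, let $T^*$ be differentiation on $L_2(e^{-W})$. Then $T^*T-TT^*=W''$, and positivity of this commutator is the source of the Brascamp–Lieb inequality. On $L_2(\{-1,1\})$, the corresponding commutator is $\mathrm{Diag}(1,-1)$. No finite-dimensional enlargement helps, because a commutator of matrices has trace zero. The following lemma, proved in Appendix B, supplies an infinite-dimensional one.

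**Lemma 7 (A positively curved lift of one sign).** *There exist a real Hilbert space $\mathcal B$, a bounded operator $T$ on $\mathcal B$, orthonormal vectors $e_0,e_1$, and a smooth curve $k:\mathbb R\to\mathcal B$ such that:*

1. *$T^*e_0=0$ and $T^*e_1=e_0$;*
2. *$k'(t)=Tk(t)$ for all $t$, and $k(\pm1)=e_0\pm e_1$;*
3. *$T^*T-TT^*\succeq\frac14\Pi_{\mathcal B}$, where $\Pi_{\mathcal B}$ is the orthogonal projection onto $\mathrm{span}\{e_0,e_1\}$.*

A Gaussian variable has a simpler lift. On $\ell_2$, let $T$ be the shift $Te_j=e_{j+1}$ for $j\ge0$, and set

$$k(z):=e^{zT-T^2/2}e_0=\sum_{j\ge0}\frac{\mathrm{He}_j(z)}{j!}e_j.$$

Then $T^*e_0=0$ and $k'=Tk$, and $T^*T-TT^*$ is the projection onto $e_0$.

In both cases the second-moment operator $\mathbb E[k\otimes k]$ is a positive contraction. It equals $\Pi_{\mathcal B}$ for a random sign and $\mathrm{Diag}(1/j!)$ for a standard Gaussian.

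**Step 1: lifting the function.** Let $\mathcal H:=\mathcal B^{\otimes d}\otimes\ell_2^{\otimes m}$, and let $T_i$ act as $T$ on the $i$th factor. Each $\psi\in\mathcal H$ defines a smooth function on $\mathbb R^{d+m}$ by

$$\psi(t):=\langle\psi,\,k(t_1)\otimes\dots\otimes k(t_{d+m})\rangle.$$

The identity $k'=Tk$ and the independence of the coordinates of $(x,Z)$ give

$$\partial_i\psi(t)=(T_i^*\psi)(t),\qquad\mathbb E\,\psi(x,Z)^2\le\|\psi\|^2.\tag{7}$$

For $S\subseteq[d]$, let $e_S$ be the tensor with $e_1$ in the positions of $S$ and $e_0$ in all others. Let $\Pi$ be the orthogonal projection onto the span of these tensors. To $f=\sum_Sc_Sx^S$ associate $F:=\sum_Sc_Se_S$.

The map $f\mapsto F$ is an isometry onto the range of $\Pi$, and $F(x,z)=f(x)$ for all $x\in\mathbb H^d$ and $z\in\mathbb R^m$. By item 1, $T_i^*F$ is the vector associated with $\partial_if$ when $i\le d$. It is zero when $i>d$.

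Set $\kappa_i:=\frac14$ for $i\le d$ and $\kappa_i:=1$ for $i>d$. The projection in each single factor dominates $\Pi$, so

$$C_i:=T_i^*T_i-T_iT_i^*\succeq\kappa_i\Pi.\tag{8}$$

**Step 2: the unobserved directions.** Let $\omega^1,\dots,\omega^d$ be the columns of $(\frac14I_d+A^\top A)^{-1/2}$, and put $w^a:=(\omega^a,-A\omega^a)\in\mathbb R^{d+m}$. These vectors span the kernel of the map $(x,z)\mapsto Ax+z$, and they satisfy

$$\sum_i\kappa_iw_i^aw_i^b=\mathbf 1_{\{a=b\}}.\tag{9}$$

Define the bounded operators $R_a:=\sum_iw_i^aT_i$ and $\mathcal L:=\sum_aR_aR_a^*$. By Step 1, each $R_a^*F$ lies in the range of $\Pi$, and

$$\mathcal E:=\sum_a\|R_a^*F\|^2=\sum_a(\omega^a)^\top M(f)\,\omega^a=\operatorname{tr}\Big[\big(\tfrac14I_d+A^\top A\big)^{-1}M(f)\Big].$$

**Step 3: the commutator estimate.** Operators acting on different factors commute. Hence the $R_a^*$ commute with each other, and

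$$R_b^*R_a=R_aR_b^*+\sum_iw_i^aw_i^bC_i.$$

Fix $\psi\in\mathcal H$ and set $J_i:=\sum_aw_i^aR_a^*\psi$. Expanding the square, and then using (8) and (9), gives

$$\begin{aligned}\|\mathcal L\psi\|^2&=\sum_{a,b}\langle R_b^*R_aR_a^*\psi,\,R_b^*\psi\rangle=\sum_{a,b}\|R_a^*R_b^*\psi\|^2+\sum_i\langle C_iJ_i,J_i\rangle\\&\ge\sum_i\kappa_i\|\Pi J_i\|^2=\sum_a\|\Pi R_a^*\psi\|^2.\end{aligned}$$

The Cauchy–Schwarz inequality now yields

$$\langle F,\mathcal L\psi\rangle=\sum_a\langle R_a^*F,\,\Pi R_a^*\psi\rangle\le\sqrt{\mathcal E}\,\|\mathcal L\psi\|.\tag{10}$$

**Step 4: constructing the predictor.** Let $H$ be the orthogonal projection of $F$ onto $\ker\mathcal L$. Since $\mathcal L$ is bounded and self-adjoint, $F-H$ is the projection of $F$ onto the closure of the range of $\mathcal L$. Therefore (10) implies $\|F-H\|^2\le\mathcal E$.

Next, $\sum_a\|R_a^*H\|^2=\langle H,\mathcal LH\rangle=0$. By (7), the function $H(t)$ is constant along each $w^a$, so $H(x,z)=H(0,Ax+z)$. Using $H(0,Ax+Z)$ as a predictor of $f(x)$, and applying (7) again, we obtain

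$$\mathrm{err}(f,A)^2\le\mathbb E\big(F(x,Z)-H(x,Z)\big)^2\le\|F-H\|^2\le\mathcal E.\qquad\blacksquare$$

## B Proof of Lemma 7

The space $\mathcal B$ will consist of real formal power series in a variable $v$, and $T$ will be multiplication by $v$.

**Step 1: two distinguished series.** Set

$$e_0:=e^{-v^2/8}\cosh v,\qquad e_1:=e^{-v^2/8}\sinh v.$$

Define an even series $a^+$ and an odd series $a^-$ by

$$ve_1=v^2a^+,\qquad ve_0=e_1+v^2a^-,$$

and write $a^++a^-=\sum_ja_jv^j$. The Hermite generating function gives $e_0+e_1=\sum_j\gamma_jv^j$ with $\gamma_j:=\mathrm{He}_j(2)/(2^jj!)$. Hence

$$a_j=\gamma_{j+1}\quad(j\text{ even}),\qquad a_j=\gamma_{j+1}-\gamma_{j+2}\quad(j\text{ odd}).$$

Put $u_j:=2^jj!\,a_j^2$. Indritz's inequality [18] states that $|\mathrm{He}_j(t)|\le\sqrt{j!}\,e^{t^2/4}$ for all real $t$ and all $j\ge0$. It gives $|\gamma_j|\le e\,2^{-j}/\sqrt{j!}$, and therefore

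$$(j+1)u_j\le\frac{e^2}4\Big(1+\frac1{2\sqrt{j+2}}\Big)^22^{-j}\le\frac52\,2^{-j}\qquad(j\ge10).\tag{11}$$

**Step 2: the Hilbert space.** For $\epsilon\in(0,1]$, let $s_j:=2j/(1+\epsilon j)$. Let $\mathcal F$ be the Hilbert space of series $q=\sum_jq_jv^j$ with

$$\|q\|^2:=\frac43\sum_{j\ge0}s_1\cdots s_j\,q_j^2<\infty.$$

At $\epsilon=0$ this would be a Bargmann–Fock space. We take $\epsilon>0$ so that multiplication by $v$, denoted $V$, is bounded on $\mathcal F$. Its adjoint is $V^*v^j=s_jv^{j-1}$. Thus $\Delta:=V^*V-VV^*$ is diagonal, with entries

$$\Delta_j=s_{j+1}-s_j=\frac2{(1+\epsilon j)(1+\epsilon(j+1))}\ge\frac2{(j+1)(j+2)}.\tag{12}$$

By (11), both $a^+$ and $a^-$ belong to $\mathcal F$.

Let $\mathcal B$ consist of the series $\psi=\alpha e_0+\beta e_1+v^2q$ with $\alpha,\beta\in\mathbb R$ and $q\in\mathcal F$. The representation is unique, since $\alpha$ and $\beta$ are the first two coefficients of $\psi$. Define $\|\psi\|^2:=\alpha^2+\beta^2+\|q\|^2$. Multiplication by $v$ and its adjoint are then

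$$\begin{aligned}T\psi&=\alpha e_1+v^2\big(\alpha a^-+\beta a^++Vq\big),\\T^*\psi&=\big(\beta+\langle q,a^-\rangle\big)e_0+\langle q,a^+\rangle e_1+v^2V^*q.\end{aligned}\tag{13}$$

So $T$ is bounded, and item 1 holds.

Define $k(t):=e^{(t-1)T}(e_0+e_1)$, so that $k'=Tk$. Each coefficient of a series is a continuous functional on $\mathcal B$. Hence $k(t)$ is the series $e^{tv-v^2/8}$, and $k(\pm1)=e_0\pm e_1$. This proves item 2.

**Step 3: reduction of item 3 to two numbers.** Split $q=q^++q^-$ into its even and odd parts. By (13), $\|T\psi\|^2-\|T^*\psi\|^2=Q_0+Q_1$, where, with $b^+:=V^*a^-$ and $b^-:=V^*a^+-a^-$,

$$\begin{aligned}Q_0&=\alpha^2\big(1+\|a^-\|^2\big)+2\alpha\langle b^+,q^+\rangle+\langle\Delta q^+,q^+\rangle-\langle a^+,q^+\rangle^2,\\Q_1&=\beta^2\big(\|a^+\|^2-1\big)+2\beta\langle b^-,q^-\rangle+\langle\Delta q^-,q^-\rangle-\langle a^-,q^-\rangle^2.\end{aligned}$$

Write $[a,b]:=\langle\Delta^{-1/2}a,\Delta^{-1/2}b\rangle$. For the series $a^\pm$ and $b^\pm$, this is finite by (11) and (12). Whenever $[a,a]<1$, completing the square in $\Delta^{1/2}q$ and using the Sherman–Morrison formula gives

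$$2\langle b,q\rangle+\langle\Delta q,q\rangle-\langle a,q\rangle^2\ge-[b,b]-\frac{[a,b]^2}{1-[a,a]}.$$

Consequently, if $[a^\pm,a^\pm]<1$, then $Q_0\ge\nu_0\alpha^2$ and $Q_1\ge\nu_1\beta^2$, where

$$\nu_0:=1+\|a^-\|^2-[b^+,b^+]-\frac{[a^+,b^+]^2}{1-[a^+,a^+]},\qquad\nu_1:=\|a^+\|^2-1-[b^-,b^-]-\frac{[a^-,b^-]^2}{1-[a^-,a^-]}.$$

Each squared norm and bracket here is a numerical series whose terms are continuous in $\epsilon\in[0,1]$. By (11), (12) and $s_j\le2j$, the $j$th term is bounded by a fixed polynomial in $j$ times $2^{-j}$. The sums are therefore continuous at $\epsilon=0$. It suffices to verify at $\epsilon=0$ the strict inequalities

$$[a^\pm,a^\pm]<1,\qquad\nu_0>\tfrac14,\qquad\nu_1>\tfrac14.\tag{14}$$

**Step 4: evaluation at $\epsilon=0$.** Now $s_j=2j$ and $\Delta=2I$. Put $t_j:=2^{j+1}(j+1)!\,a_ja_{j+1}$. Let $B_\pm$, $N_\pm$ and $X_\pm$ be the sums of $u_j$, $ju_j$ and $t_j$, taken over even $j$ for the sign $+$ and over odd $j$ for the sign $-$. Then

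$$\|a^\pm\|^2=\tfrac43B_\pm,\qquad\|V^*a^\pm\|^2=\tfrac83N_\pm,\qquad\langle V^*a^\mp,a^\pm\rangle=\tfrac43X_\pm.$$

It follows that $[a^\pm,a^\pm]=\frac23B_\pm$ and

$$\begin{aligned}\nu_0&=1+\tfrac43(B_--N_-)-\frac{(\frac23X_+)^2}{1-\frac23B_+},\\\nu_1&=\tfrac43B_+-1-\tfrac43\big(N_+-X_-+\tfrac12B_-\big)-\frac{\big(\frac23(B_--X_-)\big)^2}{1-\frac23B_-}.\end{aligned}$$

The Hermite recursion gives

$$\mathrm{He}_1(2),\dots,\mathrm{He}_{11}(2)=2,\ 3,\ 2,\ -5,\ -18,\ -11,\ 86,\ 249,\ -190,\ -2621,\ -3342.$$

These values yield the following table, whose last two columns are rounded to five decimals.

| $j$ | $a_j$ | $u_j$ | $t_j$ |
|---|---|---|---|
| 0 | $1$ | 1.00000 | 0.66667 |
| 1 | $1/3$ | 0.22222 | 0.11111 |
| 2 | $1/24$ | 0.01389 | −0.01667 |
| 3 | $-1/120$ | 0.00333 | 0.01500 |
| 4 | $-3/640$ | 0.00844 | 0.00670 |
| 5 | $-1/2688$ | 0.00053 | −0.00229 |
| 6 | $43/322560$ | 0.00082 | 0.00216 |
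| 7 | $73/2903040$ | 0.00041 | −0.00027 |
| 8 | $-19/18579456$ | 0.00001 | 0.00013 |
| 9 | $-97/145981440$ | 0.00008 | 0.00010 |

For the remaining terms, (11) and the identity $t_j^2=2(j+1)u_ju_{j+1}$ give

$$\sum_{j\ge10}ju_j<0.005,\qquad\sum_{j\ge10}u_j<0.0005,\qquad\sum_{j\ge10}|t_j|<0.0015.$$

Combining these bounds with the table, we obtain

$$\begin{aligned}&1.023\le B_+\le1.024,&&N_+\le0.072,&&0.657\le X_+\le0.661,\\&0.226\le B_-\le0.228,&&N_-\le0.244,&&0.122\le X_-\le0.126.\end{aligned}$$

Hence $\frac23B_\pm<0.69$, and

$$\nu_0\ge1-0.024-0.613>0.36,\qquad\nu_1\ge0.364-0.086-0.006>0.27.$$

This proves (14). Any sufficiently small $\epsilon>0$ therefore gives item 3. $\blacksquare$

## C Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2.** The second inequality follows from Theorem 1 and the bound

$$\big(\tfrac14I_d+\sigma^{-2}U^\top U\big)^{-1}\preceq4P_U^\perp+\sigma^2I_d.$$

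For the first, let $\varphi(y):=\mathbb E[f(x)\mid Ux+\sigma Z=y]$, which is bounded by $\max|f|$. Define $h(z):=\mathbb E\,\varphi(z+\sigma Z)$. This function is smooth, and $\sigma\nabla h(z)=\mathbb E[Z\varphi(z+\sigma Z)]$.

Fix $x$, and apply Bessel's inequality to $\varphi(Ux+\sigma Z)-f(x)$ with the orthonormal system $1,Z_1,\dots,Z_r$. The result is

$$\big(h(Ux)-f(x)\big)^2+\sigma^2\|\nabla h(Ux)\|_2^2\le\mathbb E_Z\big(\varphi(Ux+\sigma Z)-f(x)\big)^2.$$

Averaging over $x$ proves the first inequality. Bessel's inequality also gives $h(z)^2+\sigma^2\|\nabla h(z)\|_2^2\le\max|f|^2$ for all $z$, which proves the claims for bounded $f$. Finally, $\mathbb E\operatorname{Var}(f\mid Ux)\le\|f-h(U\cdot)\|_{L_2}^2$, and letting $\sigma\to0$ yields (4). $\blacksquare$

**Proof of Proposition 3.** Let $u:=(1,\dots,1,2,2)\in\mathbb R^{22}$ and $U:=u^\top/\|u\|_2$. Define

$$\zeta(x):=\sum_{1\le i<j\le20}\ \sum_{l\in\{21,22\}}\big(x_i+x_j-x_l-x_ix_jx_l\big).$$

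A summand equals $\pm4$ when $(x_i,x_j,x_l)=\pm(1,1,-1)$, and vanishes otherwise. Exchanging these two patterns preserves $\langle u,x\rangle$, so $\mathbb E[\zeta\mid Ux]=0$. The linear part $\zeta_1$ has a gradient orthogonal to $u$, and $\|\zeta\|_{L_2}^2=\|\zeta_1\|_{L_2}^2+380$.

Let $E_k$ be the $k$th elementary symmetric polynomial in $u_1x_1,\dots,u_{22}x_{22}$, and take $f:=\zeta_1-\frac12E_3$. Then $\mathbb E[f\zeta]=\|\zeta\|_{L_2}^2$. Since $\zeta$ is orthogonal to all functions of $Ux$, the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{Var}(f\mid Ux)\ge\|\zeta_1\|_{L_2}^2+380.$$

On the other hand, $\partial_iE_3=u_iE_2-u_i^2x_i\sum_{j\ne i}u_jx_j$, and $P_U^\perp$ annihilates the vector $uE_2$. Gradients of different Walsh degrees are orthogonal, so

$$\operatorname{tr}\big(P_U^\perp M(f)\big)\le\|\zeta_1\|_{L_2}^2+\tfrac14\|u\|_4^4\|u\|_2^2=\|\zeta_1\|_{L_2}^2+\tfrac14\cdot52\cdot28=\|\zeta_1\|_{L_2}^2+364.\qquad\blacksquare$$

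## D Proof of Theorem 4

Let $\Phi$ be the matrix with entries $(x^{(i)})^S$ for $i\le n$ and $|S|\le p$. Let $\Psi$ be the analogous matrix for $|S|=p+1$. We use the following estimates from [2], as restated in [1, Appendix B]; see also [16, 17].

**Lemma 8 ([2]).** *Let $p\ge1$ and $n=d^{p+\delta}$ with $\delta\in(0,1)$. Then*

$$\|\tfrac1n\Phi^\top\Phi-I\|_{\rm op}=o_{d,\mathbb P}(1),\qquad\|\Psi\|_{\rm op}^2=O_{d,\mathbb P}(d^{p+1}).$$

*If $g$ is analytic on a neighborhood of $[-1,1]$, then*

$$\|K(X,X)-\Phi D\Phi^\top-\rho I_n\|_{\rm op}=o_{d,\mathbb P}(1),$$

*where $\rho:=g(1)-\sum_{k\le p}g^{(k)}(0)/k!$ and $D$ is diagonal with entries $D_S=g^{(|S|)}(0)d^{-|S|}+O(d^{-|S|-1})$, uniformly in $S$.*

**Step 1: the low-degree coefficients.** Write $K(X,X)+\lambda I_n=\Phi D\Phi^\top+(\rho+\lambda)I_n+E$, with $\|E\|_{\rm op}=o_{d,\mathbb P}(1)$. By Assumption 1, $\rho+\lambda>0$ and $D\succ0$ for large $d$. Since $\mathbb E\|y\|_2^2\le n$, the vector $\beta:=(K(X,X)+\lambda I_n)^{-1}y$ satisfies $\|\beta\|_2^2=O_{d,\mathbb P}(n)$.

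Set $\theta:=D\Phi^\top\beta$. Multiplying the equation for $\beta$ by $\Phi^\top/n$ gives

$$\tfrac1n\Phi^\top y=\Big(\tfrac1n\Phi^\top\Phi+(\rho+\lambda)(nD)^{-1}\Big)\theta+\tfrac1n\Phi^\top E\beta.$$

The matrix in parentheses is $I+o_{d,\mathbb P}(1)$ in operator norm, and the last vector has norm $o_{d,\mathbb P}(1)$.

Let $c=(c_S)_{|S|\le p}$ be the Walsh coefficients of $f^*$. Each of the $O(d^p)$ entries of $\frac1n\Phi^\top y$ has mean $c_S$ and variance at most $1/n$. We conclude that

$$\|\theta-c\|_2=o_{d,\mathbb P}(1).\tag{15}$$

**Step 2: the gradients.** The $n\times d$ matrix with rows $\nabla\hat f(x^{(i)})^\top$ is $G=d^{-1}K'\,\mathrm{Diag}(\beta)X$, where $K'$ is the kernel matrix of the profile $g'$. Lemma 8, applied to $g'$, gives $K'=\Phi D'\Phi^\top+E'$, with $\|E'\|_{\rm op}=O_{d,\mathbb P}(1)$ and $D'_S=g^{(|S|+1)}(0)d^{-|S|}+O(d^{-|S|-1})$. Since $\|\mathrm{Diag}(\beta)X\|_F^2=d\|\beta\|_2^2$, we have

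$$\|G-\Phi\Gamma\|_F^2=O_{d,\mathbb P}(n/d),\qquad\text{where}\quad\Gamma_{S,j}:=\frac{D'_S}d\sum_{i=1}^n\beta_i\,(x^{(i)})^{S\triangle\{j\}}.$$

The entries of $\Gamma$ are of three kinds.

- If $j\notin S$ and $|S|<p$, then $\Gamma_{S,j}=(1+O(1/d))\,\theta_{S\cup\{j\}}$.
- The entries with $j\notin S$ and $|S|=p$ have sum of squares $O(d^{-2p-2})\|\Psi^\top\beta\|_2^2=O_{d,\mathbb P}(d^{\delta-1})$.
- If $j\in S$, then $\Gamma_{S,j}=O(d^{-2})\,\theta_{S\setminus\{j\}}$. These entries have sum of squares $O(d^{-3})\|\theta\|_2^2$.

Let $\Gamma^*$ have entries $c_{S\cup\{j\}}$ in the positions of the first kind, and zero elsewhere. Its $j$th column lists the Walsh coefficients of $\partial_jf^*_{\le p}$. Hence $(\Gamma^*)^\top\Gamma^*=M(f^*_{\le p})$ and $\|\Gamma^*\|_F^2\le p$. The three cases and (15) give $\|\Gamma-\Gamma^*\|_F=o_{d,\mathbb P}(1)$, and therefore $\|G-\Phi\Gamma^*\|_F=o_{d,\mathbb P}(\sqrt n)$.

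**Step 3: the outer product.** Since $\widehat M=G^\top G/n$, the inequality $\|B^\top C\|_*\le\|B\|_F\|C\|_F$ yields

$$\|\widehat M-M(f^*_{\le p})\|_*\le\tfrac1n\|G-\Phi\Gamma^*\|_F\big(\|G\|_F+\|\Phi\Gamma^*\|_F\big)+\|\tfrac1n\Phi^\top\Phi-I\|_{\rm op}\|\Gamma^*\|_F^2=o_{d,\mathbb P}(1).\qquad\blacksquare$$

## E Proofs of Corollaries 5 and 6

Set $\epsilon_d:=\|\widehat M-M(f^*_{\le p})\|_*$, which is $o_{d,\mathbb P}(1)$ by Theorem 4. Every remainder below depends only on $\epsilon_d$, which gives the stated uniformity.

**Proof of Corollary 5.** The matrix $(\frac14I_d+A^\top A)^{-1}$ has operator norm at most $4$. Theorem 1 therefore gives (5) with remainder $4\epsilon_d$. Similarly, Corollary 2 and (2) give

$$\mathrm{err}(f^*_{\le p},\widehat U_r/\sigma)^2\le4\sum_{j>r}\hat\lambda_j+4\epsilon_d+\sigma^2p.$$

Since $\mathrm{err}(f^*,A)\le\mathrm{err}(f^*_{\le p},A)+\|f^*_{>p}\|_{L_2}$, inequality (6) follows. $\blacksquare$

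**Proof of Corollary 6.** Let $f_0$ be the multilinear extension of the restriction of $h(U\cdot)$ to $\mathbb H^d$, and put $q_i:=\|U_{:,i}\|_2^2$. For $x\in\mathbb H^d$,

$$\partial_if_0(x)=\frac12\int_{-1}^1\big\langle U_{:,i},\nabla h\big(Ux+(t-x_i)U_{:,i}\big)\big\rangle\,dt.$$

This differs from the $i$th coordinate of $U^\top\nabla h(Ux)$ by at most $Lq_i$.

Let $J$ index the $s$ largest values $q_i$. Let $P$ be the projection onto the orthogonal complement of the space spanned by $\mathrm{row}(U)$ and the coordinate axes in $J$. Then $\|P\nabla f_0(x)\|_2^2\le L^2\chi$, where $\chi:=\sum_{i\notin J}q_i^2$.

Since $\sum_iq_i=r$, we have $\chi\le r^2\mu(U)/d$. If $s\ge1$ and $a:=\sum_{i\in J}q_i$, we also have $\chi\le\frac as(r-a)\le\frac{r^2}{4s}$.

The field $\nabla(f_0)_{\le p}$ is the truncation of $\nabla f_0$ to degree at most $p-1$, and truncation does not increase $L_2$ norms. Applying (2) to $f^*-f_0$ and using the triangle inequality, we get

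$$\operatorname{tr}\big(PM(f^*_{\le p})\big)^{1/2}\le\sqrt p\,\|f^*-f_0\|_{L_2}+L\sqrt\chi.$$

The kernel of $P$ has dimension at most $r+s$. By the variational characterization of eigenvalue sums,

$$\sum_{j>r+s}\hat\lambda_j\le\operatorname{tr}(P\widehat M)\le\operatorname{tr}\big(PM(f^*_{\le p})\big)+\epsilon_d.$$

Substituting the last two displays into (6), with $r+s$ in place of $r$, completes the proof. $\blacksquare$
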